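# Soundness of Quantifier Elimination for Weighted Programming, without Prenexing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ahrens, Rode, Schröer, and Katoen verify *weighted programs* using an assertion language whose quantifiers are infima and suprema. Its weights come from an ω-bicontinuous monoid-module that is a bi-Heyting algebra. Their best-effort *quantifier elimination* preserves validity and covalidity, provided that addition and scalar multiplication preserve binary meets and joins.

We give a short proof of this theorem under the same assumptions. Each quantifier is erased where it stands: once the order is reversed at negative positions, its context is a composite of infimum-preserving maps. Prenex forms and auxiliary algorithms are not needed. Over the same class of modules, we show that the proviso on meets and joins is necessary, and we derive their local proof rules and the corresponding encodings from a frame rule.

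## 1 Introduction

A deductive verifier turns a program and a specification into a formula and passes it to a solver. For probabilistic [9] and weighted programs [1, 4], this formula takes values in a lattice, and its quantifiers are infima and suprema that solvers handle poorly. Many of them can simply be deleted. How much work does it take to justify the deletion?

*Weighted Programming.* Ahrens et al. [1] encode weighted programs and proof rules in an intermediate language, wHeyVL. Its verification conditions belong to an assertion language, wHeyLo. A procedure called qelim then removes the quantifiers that it can reach from the root of the formula.

*Goals of this Paper.* We take the soundness of this procedure [1, Theorem 7.2] as the main theorem of that work and simplify its proof. The original argument [1, Appendix D], the only one we know, rests on twenty prenexing laws. It introduces one algorithm that moves quantifiers to the front and another that strips them off. Four inductions then show that both algorithms are sound, that stripping satisfies eight commutation equations, and that the composite equals qelim.

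*Overview of Our Approach.* We do not move quantifiers. We erase them one at a time, from the outside in. The quantifier being erased then has no binder above it, so in each state its context is just a function of one weight. This function preserves infima because the connectives composing it do. A single equation finishes the proof.

*Contributions.* Over ω-bicontinuous bi-Heyting monoid-modules, we obtain the following without using any result of [1].

- We prove qelim sound for all formulae, assuming as in [1] that addition and scalar multiplication preserve binary meets and joins (Theorem 3.3).
- We show that soundness implies this assumption (Proposition 3.5).
- Independently of the above, we prove the soundness of specification statements, local Park induction, and local κ-induction from one frame rule (Section 4).

Appendix A.1 contains the entire proof of the main theorem.

## 2 Weights and Assertions

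The definitions in this section are those of [1].

### 2.1 Monoid-Modules and Heyting Algebras

A *module* over a monoid $M$ is a commutative monoid $(W,\oplus,0)$ on which $M$ acts by endomorphisms $v\otimes(\cdot)$. Its *natural order* has $p\sqsubseteq q$ iff $p\oplus r=q$ for some $r$. We call $c\oplus(\cdot)$ and $v\otimes(\cdot)$, for $c\in W$ and $v\in M$, the *weight maps*. Two assumptions hold throughout.

- **Bi-Heyting algebra.** $(W,\sqsubseteq)$ is a bounded lattice with operations $\to$ and $\leftarrow$ such that
$$a\sqcap u\sqsubseteq b\iff u\sqsubseteq(a\to b),\qquad b\sqsubseteq a\sqcup u\iff(a\leftarrow b)\sqsubseteq u.$$
- **ω-Bicontinuity.** Descending ω-chains have infima, ascending ω-chains have suprema, and weight maps preserve both.

In particular, weight maps, $c\to(\cdot)$, and $c\leftarrow(\cdot)$ are monotone. Every sequence has an infimum, namely that of a descending chain:
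$$\bigsqcap_n u_n=\bigsqcap_k\,(u_0\sqcap\dots\sqcap u_k).\tag{1}$$
Dually, every sequence has a supremum.

The *validation* $\triangle u$ is $\top$ if $u=\top$ and $\bot$ otherwise. The *covalidation* $\triangledown u$ is $\bot$ if $u=\bot$ and $\top$ otherwise.

The main theorem has one further hypothesis:

> **(D)** Every weight map preserves binary meets and binary joins.

This is the conjunction of the assumptions called *W+*, *Wx*, and *extra* in [1]. The label *always* used there imposes no condition.

Reversing the order exchanges $\sqcap,\to,\triangle,\top$ with $\sqcup,\leftarrow,\triangledown,\bot$. It preserves both standing assumptions and (D). Our proofs never use that the order is the natural one, so we may argue by duality.

### 2.2 Syntax and Semantics of wHeyLo

A *state* $\sigma\in\Sigma$ is a finitely supported map from a countably infinite set of variables to $\mathbb N$. A *weighting* is a map $\Sigma\to W$; order and operations on weightings are pointwise. Let $e$, $b$, and $m$ range over expressions with values in $\mathbb N$, the Booleans, and $M$, respectively. With $w\in W$ and $\star\in\{\sqcap,\sqcup,\oplus\}$, the formulae are
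$$\varphi::=w\mid{?(b)}\mid e\cdot\varphi\mid m\otimes\varphi\mid\varphi\star\varphi\mid\varphi\to\varphi\mid\varphi\leftarrow\varphi\mid\triangle\varphi\mid\triangledown\varphi\mid\textstyle\bigsqcap_x\varphi\mid\bigsqcup_x\varphi.$$

Each formula denotes a weighting $\llbracket\varphi\rrbracket$. The formula $?(b)$ is $\top$ where $b$ holds and $\bot$ elsewhere, and $e\cdot\varphi$ is an $e$-fold sum. Connectives act pointwise, and
$$\llbracket\textstyle\bigsqcap_x\varphi\rrbracket(\sigma)=\bigsqcap_{n\in\mathbb N}\llbracket\varphi\rrbracket(\sigma[x\mapsto n]),$$
with the dual clause for $\bigsqcup_x$. As usual, the value of a formula depends only on its free variables and is unaffected by renaming bound ones. A formula is *valid* if its value is always $\top$, and *covalid* if its value is always $\bot$.

## 3 Quantifier Elimination

### 3.1 The Procedure

Table 1 shows the procedure of [1], with $\mathsf q$ short for qelim. The operation $\mathsf{fresh}_x$ replaces the free occurrences of $x$ by a new variable, a different one at each use.

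| Input | $\mathsf q^\downarrow$ (validity) | $\mathsf q^\uparrow$ (covalidity) |
|---|---|---|
| $\varphi\star\psi$ | $\mathsf q^\downarrow\varphi\star\mathsf q^\downarrow\psi$ | $\mathsf q^\uparrow\varphi\star\mathsf q^\uparrow\psi$ |
| $m\otimes\varphi$ | $m\otimes\mathsf q^\downarrow\varphi$ | $m\otimes\mathsf q^\uparrow\varphi$ |
| $\varphi\to\psi$ | $\mathsf q^\uparrow\varphi\to\mathsf q^\downarrow\psi$ | unchanged |
| $\varphi\leftarrow\psi$ | unchanged | $\mathsf q^\downarrow\varphi\leftarrow\mathsf q^\uparrow\psi$ |
| $\triangle\varphi$ | $\triangle\mathsf q^\downarrow\varphi$ | unchanged |
| $\triangledown\varphi$ | unchanged | $\triangledown\mathsf q^\uparrow\varphi$ |
| $\bigsqcap_x\varphi$ | $\mathsf{fresh}_x(\mathsf q^\downarrow\varphi)$ | unchanged |
| $\bigsqcup_x\varphi$ | unchanged | $\mathsf{fresh}_x(\mathsf q^\uparrow\varphi)$ |

*Table 1. Quantifier elimination. All other inputs are returned unchanged.*

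We read the two *polarities* as two orders:
$$W^\downarrow=(W,\sqsubseteq),\qquad W^\uparrow=(W,\sqsupseteq).$$
Write $\inf^s$ for the infimum in $W^s$ and $Q^s_x$ for the corresponding quantifier. Thus $\mathsf q^s$ removes a leading $Q^s_x$. Call a formula *$s$-valid* if its value is always the greatest element of $W^s$. This means valid for $s={\downarrow}$ and covalid for $s={\uparrow}$.

### 3.2 Soundness

**Definition 3.1 (Step).** Suppose that $\mathsf q^s$, applied to a connective other than a quantifier, calls $\mathsf q^t$ on one of its arguments. Fix a value for the other argument, if there is one. The connective then becomes a map $W^t\to W^s$, which we call a *step*.

**Lemma 3.2 (Steps Preserve Infima).** *Assume (D). For every step $h\colon W^t\to W^s$ and every sequence $(u_n)_{n\in\mathbb N}$,*
$$h(\inf\nolimits^t_n u_n)=\inf\nolimits^s_n h(u_n).$$

Composites of steps inherit this property. The context of an outermost removable quantifier is such a composite, and this yields the main theorem.

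**Theorem 3.3 (Soundness).** *Assume (D). For every wHeyLo formula $\varphi$,*
$$\varphi\text{ is valid}\iff\mathsf q^\downarrow\varphi\text{ is valid},\qquad\varphi\text{ is covalid}\iff\mathsf q^\uparrow\varphi\text{ is covalid}.$$

Both proofs are in Appendix A.1.

**Example 3.4.** Consider $(m\otimes\bigsqcup_z\psi)\to\rho$, where $z$ occurs in neither $m$ nor $\rho$. In a state where these have values $v$ and $c$, the context of the quantifier is
$$W^\uparrow\xrightarrow{\;v\otimes(\cdot)\;}W^\uparrow\xrightarrow{\;(\cdot)\to c\;}W^\downarrow.$$
Under (D), it turns the supremum over $z$ into an infimum. That infimum is $\top$ exactly when $(m\otimes\psi)\to\rho$ is $\top$ for every value of $z$.

The completeness statement [1, Theorem 7.3] can be read off Table 1. Its two fragments are generated from quantifier-free formulae by the recursive entries of the table, with matching polarities. No such entry emits a quantifier, so the output on these fragments is quantifier-free.

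### 3.3 Necessity of the Assumption

**Proposition 3.5.** *If both equivalences of Theorem 3.3 hold for every formula, then (D) holds.*

The standing assumptions alone do not give (D). Take the subsets of $\{0,1\}$ with $\oplus=\cup$, and let the self-maps of $\{0,1\}$ act by direct image. This module is finite and Boolean, but a constant map does not preserve the meet $\{0\}\cap\{1\}$.

## 4 Proof Rules & Encodings

We turn to the local proof rules of [1, Section 5]. This section is independent of Section 3 and does not assume (D). We treat lower bounds; the upper-bound versions follow by duality.

### 4.1 Programs and a Frame Rule

A wHeyVL statement $S$ denotes the transformer $\mathsf{vp}[S]$ in Table 2. We identify formulae with their denotations and note that $\mathsf{vp}[S]$ maps formulae to formulae.

| $S$ | $\mathsf{vp}[S](f)$ |
|---|---|
| $x:=e$ | $f[x\mapsto e]$ |
| `weigh` $m$ | $m\otimes f$ |
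| $S_1;S_2$ | $\mathsf{vp}[S_1](\mathsf{vp}[S_2](f))$ |
| `if` $(\star)\ \{S_1\}$ `else` $\{S_2\}$ | $\mathsf{vp}[S_1](f)\star\mathsf{vp}[S_2](f)$ |
| `assert` $\psi$, `coassert` $\psi$ | $\psi\sqcap f$, $\ \psi\sqcup f$ |
| `assume` $\psi$, `coassume` $\psi$ | $\psi\to f$, $\ \psi\leftarrow f$ |
| `havoc` $x$, `cohavoc` $x$ | $\bigsqcap_x f$, $\ \bigsqcup_x f$ |
| `validate`, `covalidate` | $\triangle f$, $\ \triangledown f$ |

*Table 2. Semantics of wHeyVL.*

Let $\mathrm{ite}(b,f,g)$ equal $f$ where $b$ holds and $g$ elsewhere. The conditional `if` $(b)$ abbreviates a $\sqcap$-choice between branches that assume $?(b)$ and $?(\neg b)$. Since $(\top\to u)=u$ and $(\bot\to u)=\top$, it combines its branches by $\mathrm{ite}$. An omitted branch acts as the identity.

Weighted programs consist of assignments, weighing, sequencing, $\oplus$-choices, conditionals, and loops. Apart from loops, their transformers $\mathsf{wp}$ and $\mathsf{wlp}$ obey the clauses just given, so loop-free programs translate exactly. For $C=\mathtt{while}\,(b)\,\{C'\}$, put
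$$\Phi_f(X)=\mathrm{ite}(b,\mathsf{wp}[C'](X),f),\qquad\Psi_f(X)=\mathrm{ite}(b,\mathsf{wlp}[C'](X),f).$$
The loop semantics are the least fixed point of $\Phi_f$ and the greatest fixed point of $\Psi_f$. By [4], these are
$$\mathsf{wp}[C](f)=\bigsqcup_k\Phi_f^k(\bot),\qquad\mathsf{wlp}[C](f)=\bigsqcap_k\Psi_f^k(\top).\tag{2}$$

A program *modifies* the variables that it assigns, havocs, or cohavocs. For a set $\beta$ of variables, a *$\beta$-frame* is a $\{\bot,\top\}$-valued weighting that does not depend on the variables in $\beta$.

**Lemma 4.1 (Frame Rule).** *Let $T$ be $\mathsf{vp}[S]$, $\mathsf{wp}[C]$, $\mathsf{wlp}[C]$, or a function $\Phi_f$ or $\Psi_f$ of a loop $C$. Suppose that $S$, respectively $C$, modifies only variables in $\beta$. Then $T$ is monotone, and for every $\beta$-frame $G$ and weighting $g$,*
$$G\sqcap T(g)\sqsubseteq T(G\sqcap g).$$

### 4.2 Local Induction

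**Theorem 4.2 (Local κ-Induction).** *Let $C$ be a loop that modifies only variables in $\beta$, and let $G$ be a $\beta$-frame. Given weightings $f$ and $I$, put $\Lambda(X)=I\sqcup\Psi_f(X)$. For every $\kappa\in\mathbb N$,*
$$G\sqcap I\sqsubseteq\Psi_f(\Lambda^\kappa(I))\quad\text{implies}\quad G\sqcap I\sqsubseteq\mathsf{wlp}[C](f).$$

Let $G$ be the indicator of a set of states that is closed under changes to $\beta$. Then this is [1, Theorem 5.14], and the case $\kappa=0$ is local Park induction [1, Theorem 5.11]. The proof observes that $G\sqcap\Lambda^\kappa(I)$ is an ordinary, global subinvariant. Hence the semantics need not be rebuilt on a restricted state space.

### 4.3 Encodings

For finite $\beta$, formulae $\rho,\psi,I$, and a statement $B$ encoding the body of $C=\mathtt{while}\,(b)\,\{C'\}$, define as in [1]
$$\begin{aligned}
\mathsf{spec}(\beta,\rho,\psi)&=\mathtt{assert}\ \rho;\ \mathtt{havoc}\ \beta;\ \mathtt{validate};\ \mathtt{assume}\ \psi,\\
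U_0(I)&=\mathtt{if}\,(b)\,\{B;\ \mathtt{assert}\ I;\ \mathtt{assume}\ ?(\mathsf{false})\},\\
U_{j+1}(I)&=\mathtt{if}\,(b)\,\{B;\ \mathtt{coassert}\ I;\ U_j(I)\}.
\end{aligned}$$

**Theorem 4.3 (Soundness of Encodings).** *Let $\varphi$ be a formula.*

1. *If $S$ modifies only variables in $\beta$ and $\rho\sqsubseteq\mathsf{vp}[S](\psi)$, then*
$$\mathsf{vp}[\mathsf{spec}(\beta,\rho,\psi)](\varphi)\sqsubseteq\mathsf{vp}[S](\varphi).$$
2. *If $C$ modifies only variables in $\beta$ and $\mathsf{vp}[B]\sqsubseteq\mathsf{wlp}[C']$ on formulae, then for every $\kappa\in\mathbb N$,*
$$\mathsf{vp}[\mathsf{spec}(\beta,I,I);U_\kappa(I)](\varphi)\sqsubseteq\mathsf{wlp}[C](\varphi).$$
3. *If $\mathsf{vp}[B]\sqsubseteq\mathsf{wp}[C']$ on formulae, and formulae $I_k$ satisfy $I_0=\bot$ and $I_{k+1}\sqsubseteq\mathsf{vp}[U_0(I_k)](\varphi)$ for all $k$, then $\bigsqcup_kI_k\sqsubseteq\mathsf{wp}[C](\varphi)$.*

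Part 2 covers the encodings of both Park induction and κ-induction. Part 3 is the principle behind loop unrolling and ω-invariants. It needs no frames, and its proof is the one in [1].

## 5 Related Work

The closest work is that of Ahrens et al. [1], which builds on the probabilistic infrastructure of Schröer et al. [9]. The procedure, the encodings, and the results reproved in Theorems 3.3, 4.2, and 4.3 are due to them. The ingredients of Lemma 3.2 also appear in their prenexing laws: the passage to finite meets in (1), and the textbook fact that right adjoints preserve infima [7]. Our saving is that this lemma is applied directly to the input formula, which makes both auxiliary algorithms and the four inductions about them unnecessary. Their further prenexing laws for well-founded domains play no role in the soundness theorem, and we do not revisit them.

Deleting quantifiers in place, starting with the first, is how structural Skolemization is defined; see Baaz et al. [2, Definition 10]. For intermediate logics, they recover quantifier shifts from the correctness of Skolemization [2, Theorem 19]. Proposition 3.5 adapts that idea. Composing meet- and join-preserving maps along a branch of a signed syntax tree is a standard device in algorithmic correspondence theory, as in Conradie and Palmigiano [6]. Batz et al. [5] address the different problem of eliminating quantifiers up to equivalence for piecewise linear quantities.

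Lemma 4.1 is a weighted form of the rule of constancy in Hoare logic [8]. The reduction of κ-induction to Park induction comes from Batz et al. [3].

## 6 Conclusion

Over ω-bicontinuous bi-Heyting monoid-modules, qelim preserves validity and covalidity exactly when weight maps preserve binary meets and joins. Soundness follows from one lemma about connectives and one equation about contexts. To extend the procedure to another pointwise connective, it suffices to check Lemma 3.2 for the new steps.

## A Proofs of Section 3: Quantifier Elimination

### A.1 Soundness

**Proof of Lemma 3.2.** By duality, assume $s={\downarrow}$. A weight map preserves finite nonempty meets by (D), and infima of descending chains by bicontinuity. By (1), it preserves infima of sequences.

Up to commutativity, the remaining steps are listed below. Here $d\in W$ is arbitrary.

| $h(u)$ | $t$ | $d\sqsubseteq h(u)$ holds iff |
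|---|---|---|
| $c\sqcap u$ | $\downarrow$ | $d\sqsubseteq c$ and $d\sqsubseteq u$ |
| $c\sqcup u$ | $\downarrow$ | $(c\leftarrow d)\sqsubseteq u$ |
| $c\to u$ | $\downarrow$ | $c\sqcap d\sqsubseteq u$ |
| $u\to c$ | $\uparrow$ | $(d\to c)\sqsupseteq u$ |
| $\triangle u$ | $\downarrow$ | $\triangledown d\sqsubseteq u$ |

The first three rows are the definitions of $\sqcap$, $\leftarrow$, and $\to$. In the fourth, both sides say $u\sqcap d\sqsubseteq c$. In the fifth, both say that $d=\bot$ or $u=\top$.

Each condition asks of $u$ only that it lie above a fixed element of $W^t$. It therefore holds for $\inf^t_nu_n$ iff it holds for every $u_n$. So $h(\inf^t_nu_n)$ and $\bigsqcap_nh(u_n)$ have the same lower bounds and are equal. ∎

**Proof of Theorem 3.3.** Fix a polarity $s$ and mark the quantifiers that $\mathsf q^s$ removes from $\varphi$. Rename the variable bound by each of them to the fresh name it will receive. This leaves the meaning of $\varphi$ unchanged, and $\mathsf q^s\varphi$ now results from erasing the marked quantifiers. We erase them outermost first and show that no erasure affects $s$-validity.

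Write the current formula as $K[Q^t_z\psi]$, where $Q^t_z$ is an outermost marked quantifier, reached in polarity $t$. The procedure never descends below a quantifier that it keeps, and passing a marked quantifier does not change the polarity. So the path from the root to the hole of $K$ contains no binder, only connectives through which the procedure recursed, with matching polarities. Evaluating their other arguments in a state $\sigma$ exhibits
$$F_\sigma\colon W^t\to W^s,\qquad w\mapsto\llbracket K[w]\rrbracket(\sigma)$$
as a composite of zero or more steps. By Lemma 3.2, $F_\sigma$ preserves infima of sequences. Since $z$ does not occur in $K$, we also have $F_{\sigma[z\mapsto n]}=F_\sigma$. Therefore
$$\llbracket K[Q^t_z\psi]\rrbracket(\sigma)=F_\sigma\big(\inf\nolimits^t_n\llbracket\psi\rrbracket(\sigma[z\mapsto n])\big)=\inf\nolimits^s_n\llbracket K[\psi]\rrbracket(\sigma[z\mapsto n]).$$

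An infimum equals the greatest element iff all its terms do. As $\sigma$ and $n$ vary, $\sigma[z\mapsto n]$ ranges over all states. Hence $K[Q^t_z\psi]$ is $s$-valid iff $K[\psi]$ is. ∎

### A.2 Necessity

**Proof of Proposition 3.5.** Let $h$ be a weight map, which we also apply to formulae, and let $p,q\in W$. As $x$ varies, the formula
$$\theta=(?(x<1)\sqcap p)\sqcup(?(0<x)\sqcap q)$$
takes exactly the values $p$ and $q$. Let $d$ be the constant $h(p)\sqcap h(q)$. Then $\mathsf q^\downarrow$ maps $d\to h(\bigsqcap_x\theta)$ to the valid formula $d\to h(\mathsf{fresh}_x\theta)$. By hypothesis the input is valid too, so $d\sqsubseteq h(p\sqcap q)$. Monotonicity gives the reverse inequality. The argument for joins is dual. ∎

## B Proofs of Section 4: Proof Rules & Encodings

**Proof of Lemma 4.1.** Let $\Gamma$ be the set of states where $G=\top$. Call a transformer $T$ *local* if $g\sqsubseteq g'$ on $\Gamma$ implies $T(g)\sqsubseteq T(g')$ on $\Gamma$.

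The identity, constant transformers, and substitutions for variables in $\beta$ are local. Locality is preserved by composition, by pointwise monotone operations, and by pointwise infima and suprema of sequences. All transformers in the statement are built in this way. Indeed, `havoc` $x$ and `cohavoc` $x$ are extrema of the substitutions $[x\mapsto n]$. For a loop, (2) expresses $\mathsf{wlp}[C]$ as the infimum of the transformers
$$T_0(f)=\top,\qquad T_{k+1}(f)=\mathrm{ite}(b,\mathsf{wlp}[C'](T_k(f)),f),$$
and $\mathsf{wp}[C]$ is dual.

Thus $T$ is local. The case $G=\top$ gives monotonicity. In general, $g\sqsubseteq G\sqcap g$ holds on $\Gamma$, so $T(g)\sqsubseteq T(G\sqcap g)$ holds on $\Gamma$. Outside $\Gamma$, we have $G\sqcap T(g)=\bot$. ∎

**Proof of Theorem 4.2.** Put $X=\Lambda^\kappa(I)$. Since $\Lambda$ is monotone and $I\sqsubseteq\Lambda(I)$,
$$I\sqsubseteq X\sqsubseteq\Lambda(X)=I\sqcup\Psi_f(X).$$
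Where $G=\top$, the premise makes the last term equal to $\Psi_f(X)$. With the frame rule, this gives
$$G\sqcap X\sqsubseteq G\sqcap\Psi_f(X)\sqsubseteq\Psi_f(G\sqcap X).$$
By induction, $G\sqcap X\sqsubseteq\Psi_f^k(\top)$ for every $k$. So (2) yields $G\sqcap I\sqsubseteq G\sqcap X\sqsubseteq\mathsf{wlp}[C](f)$. ∎

**Proof of Theorem 4.3.** For any weighting $g$, the $\beta$-frame $G=\bigsqcap_\beta\triangle(\psi\to g)$ lies below $\psi\to g$. Hence
$$\mathsf{vp}[\mathsf{spec}(\beta,\rho,\psi)](g)=G\sqcap\rho\qquad\text{and}\qquad G\sqcap\psi\sqsubseteq g.\tag{3}$$

*Part 1.* Take $g=\varphi$ in (3). By the frame rule and monotonicity,
$$G\sqcap\rho\sqsubseteq G\sqcap\mathsf{vp}[S](\psi)\sqsubseteq\mathsf{vp}[S](G\sqcap\psi)\sqsubseteq\mathsf{vp}[S](\varphi).$$

*Part 2.* The formulae $Y_j=\mathsf{vp}[U_j(I)](\varphi)$ satisfy
$$Y_0=\mathrm{ite}(b,\mathsf{vp}[B](I),\varphi)\sqsubseteq\Psi_\varphi(I),$$
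$$Y_{j+1}=\mathrm{ite}(b,\mathsf{vp}[B](I\sqcup Y_j),\varphi)\sqsubseteq\Psi_\varphi(I\sqcup Y_j).$$
By induction, $Y_\kappa\sqsubseteq\Psi_\varphi(\Lambda^\kappa(I))$, where $\Lambda$ is formed with $f=\varphi$. Take $g=Y_\kappa$ and $\rho=\psi=I$ in (3). The encoding then has value $G\sqcap I$, and $G\sqcap I\sqsubseteq Y_\kappa$. Theorem 4.2 gives the claim.

*Part 3.* The expression for $Y_0$ and the hypothesis on $B$ give $I_{k+1}\sqsubseteq\Phi_\varphi(I_k)$. By induction, $I_k\sqsubseteq\Phi_\varphi^k(\bot)$ for every $k$, and (2) completes the proof. ∎
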